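\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}

\title{Polynomial Diameter of Gaussian-Perturbed Polyhedra\\
and Paths of Efficient Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We prove that the polynomial Hirsch bound holds with high probability after a small random perturbation. Take any $n$ linear inequalities whose coefficient vectors, right-hand sides included, have norm at most one, and add independent Gaussian noise of standard deviation $\sigma\le1$ to all coefficients. With probability at least $1-\delta$, every two vertices of the resulting polyhedron are joined by a path of at most $(n/(\sigma\delta))^{c}$ edges, where $c$ is an absolute constant. We deduce a quantitative connectedness theorem for generalized linear vector optimization problems with such perturbed constraints. If the maximal efficient faces have bounded codimension, then with high probability any two efficient vertices are joined by polynomially many efficient edges, whatever the number of criteria.
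\end{quote}

\section{Introduction}

The efficient solution set of a linear vector optimization problem is a finite union of faces, and any two of its points can be joined inside it by a broken line. This goes back to Arrow, Barankin and Blackwell \cite{ABB}. The corresponding fact about efficient vertices and edges underlies the multicriteria simplex method \cite{YuZeleny}. Building on \cite{LuanYen}, Luan \cite{Luan} extended the theorem to generalized polyhedral convex sets in locally convex spaces. His proof moves a scalarizing functional along a segment and follows the optimal faces. It gives no useful bound on the length of the resulting path.

\medskip
In the worst case, exponentially many edges are needed already for two criteria \cite{Murty}. Even if the whole boundary of the constraint set is efficient, a polynomial bound would imply the \emph{polynomial Hirsch conjecture} (see Remark \ref{rem:hirsch}). The conjecture says that the diameter of the graph of a polytope is bounded by a polynomial in its number of facets. The original linear bound is false \cite{Santos}, and the best general upper bounds known to us are quasi-polynomial \cite{KK,Todd}.

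\medskip
Spielman and Teng \cite{ST} showed that, after a Gaussian perturbation of the constraints, the parametric path between two objectives \emph{fixed in advance} has polynomial expected length. Their estimate was improved in \cite{DH,HLZ} and, for semi-random objectives, in \cite{BH}. These results do not bound the diameter. A perturbed polyhedron may have exponentially many vertices, some of them exponentially close to degenerate, and the two ends of the path are chosen after the noise is known.

\medskip
The closest earlier result is due to Narayanan, Shah and Srivastava \cite{NSS}. They proved that, with high probability, a subset of the vertices carrying most of a certain measure has polynomial diameter. Bonnet, Dadush, Grupel, Huiberts and Livshyts \cite{BDGHL} bounded the full diameter for random polytopes with a number of facets exponential in the dimension. Bach and Huiberts \cite{BH} gave lower bounds for the diameter of perturbed polytopes. We know of no earlier polynomial bound that covers all the vertices.

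\medskip
This paper supplies such a bound. For $n$ normalized inequalities perturbed by Gaussian noise of size $\sigma\le 1$, the diameter is at most $(n/(\sigma\delta))^c$ with probability at least $1-\delta$ (Theorem \ref{thm:poly}). The polyhedron may be unbounded. The same holds when all right-hand sides equal $1$ and only the left-hand sides are perturbed (Corollary \ref{cor:unit}). Combined with Luan's theorems, this gives paths of polynomially many efficient edges whenever the maximal efficient faces have bounded codimension (Theorem \ref{thm:eff}). The absolute constant $c$ that we obtain is very large. We do not bound the expected diameter, and we do not give a pivot rule.

\medskip
The proof first reduces the problem to two vertices that share many tight constraints. These constraints are then released one at a time, and each release exposes an independent Gaussian column. Our main step, Proposition \ref{prop:column}, shows that such a column almost always either connects the neighborhoods of the two vertices or greatly increases the weight of one of them. The weights cannot increase often. Hence the failure probability is small enough for a union bound over all pairs of vertices.

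Several ingredients have precedents. Growing the measure of a union of normal cones is the method of Bonifas et al.\ \cite{BDEHN}. Counting edges through their lengths under a random right-hand side goes back to Kelner and Spielman \cite{KS}; see also \cite{BBHK}. Raising the dimension step by step appears in Borgwardt's work \cite{Borgwardt}. The descent in Proposition \ref{prop:chain} adapts an argument of Kitahara and Mizuno \cite{KM}, and Lemma \ref{lem:typical}(e) is a condition number estimate of the kind proved in \cite{DST}.

\medskip
Section 2 proves the diameter bounds. Section 3 applies them to vector optimization.

\section{Diameter of Perturbed Polyhedral Convex Sets}

We work mostly with cones. After collecting their typical properties, we study the effect of one Gaussian column and then prove the diameter bounds.

We write $|\cdot|$ for the Euclidean norm, identify vectors with linear functionals, and denote the all-ones vector by $\one$. A \emph{ray} of a pointed polyhedral cone always means an extreme ray. Two rays are \emph{adjacent} if they span a two-dimensional face. The resulting graph is the graph of a polytope, so it is connected. The graph of a polyhedron consists of its vertices and bounded edges. Distances between rays or vertices are taken in these graphs, and an empty graph has diameter $0$.

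\subsection{Typical properties of perturbed cones}

\begin{definition}
Let $0<\sigma\le1$. Random vectors $z_1,\dots,z_n$ in a Euclidean space are \emph{$\sigma$-perturbed} if they are independent and Gaussian, with covariance $\sigma^2\,\mathrm{Id}$ and means of norm at most $1$.
\end{definition}

In this subsection, $z_1,\dots,z_n\in\RR^d$ are $\sigma$-perturbed, $n\ge d\ge20$, and $N\ge n/\sigma$ is an integer. Put
\begin{equation}\label{eq:cone}
C=\{v\in\RR^d\mid z_j(v)\ge0,\ j=1,\dots,n\}
\end{equation}
and
\[
B=N^{30},\qquad m=\min\{n,\ d+\lfloor d/8\rfloor\},\qquad \nu=\lfloor d/4\rfloor .
\]

\begin{lemma}\label{lem:typical}
With probability at least $1-5N^{-2}$, all of the following hold.
\begin{description}
\item{\rm(a)} $|z_j|\le B$ for all $j$.
\item{\rm(b)} $|v|\le B\max_{j\in T}|z_j(v)|$ for every $v$ and every set $T$ of $m$ indices.
\item{\rm(c)} For every set $T$ of at most $d/2$ indices and every $\beta\in[0,1]^T$, there is $y$ with $|y|\le B$ and $z_j(y)=\beta_j$ for $j\in T$.
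\item{\rm(d)} The determinant of any $d$ of the vectors has absolute value at least $B^{-d}$.
\item{\rm(e)} If $C\ne\{0\}$, there is $w$ with $|w|\le B$ and $z_j(w)\ge1$ for all $j$.
\end{description}
\end{lemma}

\begin{proof}
We show that each property fails with probability at most $N^{-2}$. For (a), this is Markov's inequality. Below we use that a Gaussian vector with covariance $\sigma^2\mathrm{Id}$ lies within distance $\varepsilon\sigma$ of a fixed subspace of codimension $k$ with probability at most $\varepsilon^k$.

(b) It suffices that, in each $m\times d$ matrix with rows $z_j$, $j\in T$, every column has distance at least $\sigma N^{-20}$ from the span of the other columns. This fails with probability at most $\binom nm dN^{-20(m-d+1)}$. That number is at most $N^{-2}$, because either $m=n$ or $m-d+1\ge m/9$.

(c) Except with probability $n^{d/2}dN^{-10d}$, each of any $\lfloor d/2\rfloor$ of the vectors has distance at least $\sigma N^{-20}$ from the span of the others. The dual basis vectors in their span then have norm at most $N^{21}$, which gives (c).

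(d) The absolute value of a determinant is the product of the $d$ successive Gram--Schmidt distances $\rho_i$. Given the preceding vectors, $\EE(\rho_i/\sigma)^{-1/2}\le2$. By Markov's inequality, some determinant is smaller than $(\sigma N^{-5})^d$ with probability at most $(2nN^{-5/2})^d$.

(e) Let $y$ be the point of ${\rm conv}\{z_j\}$ nearest to $0$. Almost surely any $d$ of the vectors are linearly independent, and then $y=0$ forces $C=\{0\}$. If $|y|\ge N^{-5}$, take $w=y/|y|^2$. If $0<|y|<N^{-5}$, some $z_i$ has coefficient at least $1/n$ in $y$. Then $-z_i$ lies outside the convex cone generated by the other vectors, but within distance $\varepsilon=nN^{-5}$ of it. Adding a coordinate segment of length $2\varepsilon$ to a convex set increases its Gaussian measure by at most $\varepsilon/\sigma$. Adding $d$ such segments and summing over $i$, we see that $0<|y|<N^{-5}$ has probability at most $nd\varepsilon/\sigma\le N^{-2}$.
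\end{proof}

By (d), each ray $u$ of $C$ has a set $I(u)$ of exactly $d-1$ tight indices. The next statement is deterministic. It links any two rays through faces that have large codimension and are not too thin.

\begin{proposition}\label{prop:chain}
Suppose that {\rm(a)--(e)} hold. Then any two rays of $C$ are the ends of a sequence of at most $B^8$ rays with the following property. For any two consecutive rays $u,u'$, there are a set $\cK\subset I(u)\cap I(u')$ of size $\nu$ and a vector $w_0$ such that
\begin{equation}\label{eq:fat}
z_i(w_0)=0\ \ (i\in\cK),\qquad z_j(w_0)\ge1\ \ (j\notin\cK),\qquad |w_0|\le B^{14}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\ell=\sum_j z_j$ and represent each ray by its point with $\ell=1$. Fix the final ray $v$ and let $f=\sum_{i\in I(v)}z_i$. For a ray $u$, the numbers $z_j(u)$ are proportional to $|\det(z_{I(u)},z_j)|$. Hence, by (a) and (d),
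\begin{equation}\label{eq:gap}
B^{-2d-1}\le f(u)\le1\qquad\text{for every ray }u\ne v .
\end{equation}

Given $u\neq v$, let $T\supset I(u)$ consist of $m$ indices with the smallest values $z_j(u)$. By (a) and (b), we have $(nB)^{-1}\le|u|\le B$ and
\begin{equation}\label{eq:outside}
z_j(u)\ge B^{-3}\qquad(j\notin T).
\end{equation}
Write $v$ as a sum of at most $d$ vectors on rays of the pointed cone $\{y\mid z_j(y)\ge0,\ j\in T\}$. One summand $y$ satisfies $f(y)-f(u)\ell(y)\le-f(u)/d$. Since $0\le z_j(y)\le1$ on $T$, we have $|y|\le B$. So $x=u+B^{-5}y$ belongs to $C$ by \eqref{eq:outside}. Moreover $1/2\le\ell(x)\le2$, and therefore
\[
f(x)/\ell(x)\le(1-B^{-6})f(u).
\]
At least $2(d-1)-m\ge d/2$ indices of $T$ are tight at both $u$ and $y$. Let $\cK_0$ consist of $\lfloor d/2\rfloor$ of them. The face of $C$ on which these are tight contains $x$, so it has a ray $u'$ with $f(u')\le(1-B^{-6})f(u)$. We take $u'$ as the successor of $u$. By \eqref{eq:gap}, the sequence reaches $v$ in fewer than $B^8$ steps.

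It remains to find $\cK$ and $w_0$. With $w$ from (e), minimize $\sum_{i\in\cK_0}z_i$ over the pointed polyhedron
\[
\{y'\mid z_j(y')=z_j(w)\ \ (j\in T\setminus\cK_0),\quad z_i(y')\ge0\ \ (i\in\cK_0)\},
\]
which contains $w$. At an optimal vertex $y'$ we have $0\le z_j(y')\le nB^2$ on $T$, so $|y'|\le B^4$. At most $m-d\le d/8$ of the numbers $z_i(y')$, $i\in\cK_0$, are nonzero. Choose $\cK\subset\cK_0$ of size $\nu$ on which they vanish. By (c), there is $y''$ with $|y''|\le B$ such that $z_i(y'')$ equals $0$ on $\cK$ and $1$ on $\cK_0\setminus\cK$. Put $w_0=B^{12}u+B^3y'+y''$. Then $z_j(w_0)$ is zero on $\cK$, at least $1$ on $\cK_0\setminus\cK$, at least $B^3-B^2$ on $T\setminus\cK_0$, and at least $B^9-B^8-B^2$ outside $T$. Also $|w_0|\le B^{13}+B^7+B$. This proves \eqref{eq:fat}.
\end{proof}

\subsection{The effect of one Gaussian column}

We first estimate the Euclidean length of a parametric path. No assumption is made on the conditioning of the polyhedron.

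\begin{lemma}\label{lem:length}
Let $\Pi\subset\RR^r$ be a polyhedron and $\Omega\subset\RR^r$ a product of intervals. Suppose that, for each $b\in\Omega$, the set $\Pi(b)$ of minimizers of $\langle b,\cdot\rangle$ on $\Pi$ is a nonempty subset of $[0,\Lambda]^r$. Let $b^0\in\RR^r$, $\kappa>0$, $0<t_0<1$, and let $\gamma\in\RR^r$ have independent Gaussian coordinates with standard deviations at least $1/R$. Let $\mathcal L$ be the total length of the edges $[\lambda,\lambda']$ of $\Pi$ that satisfy
\[
|\langle\gamma,\lambda'-\lambda\rangle|\le\kappa|\lambda'-\lambda|
\]
and equal $\Pi(b^0+t\gamma)$ for some $t\in[t_0,1]$ with $b^0+t\gamma\in\Omega$. Then
\[
\EE\,\mathcal L\le\kappa\,r\Lambda R\ln(1/t_0).
\]
\end{lemma}

\begin{proof}
For an edge $e=[\lambda,\lambda']$, put $\Delta^e=\lambda'-\lambda$ and $\Omega_e=\{b\in\Omega\mid\Pi(b)=e\}$. The set $\Omega_e$ lies in the hyperplane orthogonal to $\Delta^e$. Let $\alpha_e$ be the distance from $b^0$ to this hyperplane. If $b^0+t\gamma\in\Omega_e$, then $|\langle\gamma,\Delta^e\rangle|/|\Delta^e|=\alpha_e/t$.

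Let $\varphi_t$ be the density of $b^0+t\gamma$. The change of variables $\gamma=(b-b^0)/t$, $b\in\Omega_e$, shows that $e$ is counted in $\mathcal L$ with probability
\begin{equation}\label{eq:cross}
\int_{t_0}^1 1_{\{\alpha_e\le\kappa t\}}\frac{\alpha_e}{t}\int_{\Omega_e}\varphi_t\,dS\,dt
\ \le\ \kappa\int_{t_0}^1\!\int_{\Omega_e}\varphi_t\,dS\,dt ,
\end{equation}
where $dS$ is surface measure. (If $\alpha_e=0$, the probability is zero.)

Fix $t$ and a coordinate $j$. The $j$th factor of $\varphi_t$ is at most $R/t$. Projecting along this coordinate gives
\[
\frac{|\Delta^e_j|}{|\Delta^e|}\int_{\Omega_e}\varphi_t\,dS\le\frac Rt\,
\PP\big(\text{the $j$th coordinate line through $b^0+t\gamma$ meets }\Omega_e\big).
\]
Along such a line, the $j$th coordinate of the minimizers is nonincreasing. So the numbers $|\Delta^e_j|$, taken over the sets $\Omega_e$ that the line meets, have sum at most $\Lambda$. Multiplying the last inequality by $|\Delta_j^e|$ and summing over $e$ and $j$, we get $\sum_e|\Delta^e|\int_{\Omega_e}\varphi_t\,dS\le r\Lambda R/t$. Together with \eqref{eq:cross}, this proves the lemma.
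\end{proof}

Now let $V$ be a Euclidean space of dimension $p+1\ge3$. Let $f_1,\dots,f_r$, with $r\ge p+1$, be linear functionals on $V$, and let $R\ge\max\{r,1000\}$ be an integer. We make three assumptions.
\begin{description}
\item{(H1)} There is $w\in V$ with $f_j(w)=1$ for all $j$.
\item{(H2)} The determinants of any $p+1$ of the $f_j$ are nonzero, and the ratios of their absolute values are at most $e^R$.
\item{(H3)} The vector $g\in\RR^r$ has independent Gaussian coordinates with means in $[-1,1]$ and standard deviations in $[1/R,1]$.
\end{description}
Put $f_j^+(v,t)=f_j(v)+tg_j$ and
\[
F=\{v\in V\mid f_j(v)\ge0\ \ \forall j\},\qquad
F^+=\{(v,t)\in V\times\RR\mid t\ge0,\ f_j^+(v,t)\ge0\ \ \forall j\}.
\]
We regard $F$ as the face $t=0$ of $F^+$, and we identify rays with their sets of tight indices. A ray $I$ of $F$ has $p$ elements. Almost surely, a ray $H$ of $F^+$ outside $F$ has $p+1$ elements. Define their \emph{weights} by
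\[
\omega(I)=\sum_{j=1}^r|\det(f_I,f_j)|,\qquad
\omega^+(H)=\sum_{j=1}^r|\det(f^+_H,f^+_j)| .
\]
The weight of a set of rays is the sum of the weights of its members. For a set $S$ of rays of $F$, let $S^+$ be the set of rays of $F^+$ outside $F$ whose distance from $S$ is at most $R^{40}$.

\begin{proposition}\label{prop:column}
Assume {\rm(H1)--(H3)}, and let $S_1,S_2$ be fixed nonempty sets of rays of $F$. With probability at least $1-1/R$, at least one of the following holds:
\begin{description}
\item{\rm(i)} the distance between $S_1$ and $S_2$ in $F^+$ is at most $R^{40}$;
\item{\rm(ii)} $\omega^+(S_1^+)\ge R\,\omega(S_1)$ or $\omega^+(S_2^+)\ge R\,\omega(S_2)$.
\end{description}
\end{proposition}

\begin{proof}
We climb from each of the two sets to a section of $F^+$ and join the two paths in that section. Put
\[
t_0=e^{-4R},\qquad t_1=R^{-3},\qquad \eta=R^{-13},\qquad\kappa=R^{-21}.
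\]
The event $\cG=\{\|g\|_\infty\le R\}$ has probability at least $1-R^{-2}$. Null sets are ignored throughout.

\medskip
{\it Step 1. Sections of $F^+$.} Let $\ell=r^{-1}\sum_jf_j$. Let $A$ be the $r\times p$ matrix whose rows are the restrictions of the $f_j$ to $\ker\ell$. Choose the coordinates on $\ker\ell$ so that $|\det A_J|=|\det(f_J,\ell)|$ for all sets $J$ of $p$ rows. The map $x\mapsto(w-x,t)$ identifies
\[
F_t=\{x\in\RR^p\mid Ax\le\one+tg\}
\]
with a section of $F^+$. This section is bounded, because $A$ has rank $p$ and its rows have sum zero. The vertices of the simple polytope $F_0$ correspond to the rays of $F$.

For a ray $I$, the determinant $\det(f_I,f_j)$ is a fixed multiple of the value of $f_j$ on that ray. Hence
\[
\omega(I)=r|\det A_I| .
\]
By (H2) and Cramer's rule, the positive slacks at the vertex $I$ of $F_0$ are at least $e^{-R}$, and the entries of $AA_I^{-1}$ have absolute value at most $re^R$. Consequently, on $\cG$, the set $I$ is the tight set of a vertex of $F_t$ for all $t\in[0,t_0]$.

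\medskip
{\it Step 2. A random objective.} Fix $S\in\{S_1,S_2\}$. Put $h(c)=\max_{x\in F_0}\langle c,x\rangle$, and let $\mu$ be the measure $e^{-h(c)}dc$ on $\RR^p$. The normal cone of a vertex $I$ consists of the vectors $c=A^\top\lambda^0$ with $\lambda^0\ge0$ supported on $I$, and on it $h(c)=\|\lambda^0\|_1$. So this cone has measure $|\det A_I|$. The union of the normal cones of $S$ has measure $\mu_S=\omega(S)/r$.

Draw $c$, independently of $g$, from $\mu$ conditioned on this union. Given $I$, the coordinates $\lambda^0_i$, $i\in I$, are independent standard exponential variables. Draw also an independent standard Gaussian vector $\xi\in\RR^r$, and put
\[
c(\rho)=(1-\rho)c+\rho A^\top\xi,\qquad0\le\rho\le1 .
\]
Call $(c,\xi)$ \emph{admissible} if $h(c)\le R^2$, $|\xi|\le R^2$, and no $c(\rho)$ with $\rho\le t_0$ lies in a hyperplane spanned by rows of $A$.

Each of the first two conditions fails with probability at most $1/R$. For the third, condition on $I$ and scale the normal $y$ of such a hyperplane so that $\|A_Iy\|_\infty=1$. Then $\langle c,y\rangle$ has density at most $1$, and $\|Ay\|_\infty\le r^2e^R$. Under the first two conditions, $|\langle A^\top\xi-c,y\rangle|\le e^{2R}$. There are at most $2^r$ hyperplanes, and $2^r\cdot2t_0e^{2R}\le1/R$. Thus $(c,\xi)$ is admissible with probability at least $1-3/R$.

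\medskip
{\it Step 3. The path from $F_0$ to $F_{t_1}$.} Suppose that $\cG$ holds and $h(c)\le R^2$. Put
\[
\Pi=\{\lambda\ge0\mid A^\top\lambda=c\},\qquad\Omega=\{b\mid\|b-\one\|_\infty\le R^{-2}\}.
\]
If $b\in\Omega$ and $\lambda\in\Pi(b)$, then $\langle b,\lambda\rangle\le\langle b,\lambda^0\rangle$. Therefore
\begin{equation}\label{eq:dualbound}
(1-2R^{-2})\|\lambda\|_1\le h(c),\qquad\text{and so}\qquad\|\lambda\|_1\le2R^2 .
\end{equation}
As $t$ increases from $0$ to $t_1$, the vector $\one+tg$ stays in $\Omega$. Almost surely its minimizer runs through distinct, consecutively adjacent vertices $\lambda^0,\dots,\lambda^q$ of $\Pi$. Their supports $J_0=I,J_1,\dots,J_q$ are \emph{bases}, that is, sets of $p$ independent rows. By Step 1, no change occurs before $t_0$.

While $\lambda^i$ is optimal, complementary slackness shows that $c$ is maximized on $F_t$ at the point where $J_i$ is tight. Hence the sets $H_i=J_{i-1}\cup J_i$ are rays of $F^+$, and $I,H_1,\dots,H_q$ is a path in its graph.

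Let $\Delta_i=\lambda^i-\lambda^{i-1}$ and $\theta_i=-\langle g,\Delta_i\rangle>0$. We call $|\Delta_i|$ the length of step $i$. The step is \emph{slow} if $\theta_i\le\kappa|\Delta_i|$, and \emph{fast} otherwise. By \eqref{eq:dualbound} we have $\sum_i\theta_i\le4R^3$, so the fast steps have total length at most $4R^{24}$. Consider the condition
\begin{equation}\label{eq:slow}
\text{the slow steps have total length at most }\eta/2 .
\end{equation}
For fixed $c$, Lemma \ref{lem:length} bounds the expectation of this length on $\cG$ by $8\kappa R^5$. So the event ``$\cG$ holds, $h(c)\le R^2$, and \eqref{eq:slow} fails'' has probability at most $16R^{-3}$. By Markov's inequality, for $g$ outside a set of probability $R^{-2}$, its conditional probability given $g$ is at most $1/10$.

Next we compare weights at a fast step $i$. Let $l$ be the index in $J_{i-1}\setminus J_i$. Let $s_l(t)$ be the slack of row $l$ at the solution of $A_{J_i}x=(\one+tg)_{J_i}$. Then $\lambda_l^{i-1}s_l(t)=-\langle\one+tg,\Delta_i\rangle$, so the derivative of $s_l$ satisfies
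\[
\dot s_l=\theta_i/\lambda_l^{i-1}\ge\theta_i/|\Delta_i|\ge\kappa .
\]
Extend $\ell$ to $V\times\RR$ independently of $t$. In $\det(f^+_{H_i},\ell)$, replace the last basis vector $(0,1)$ by the vector $(v,1)$ on which $f^+_{J_i}$ and $\ell$ vanish. This gives $|\det(f^+_{H_i},\ell)|=\dot s_l|\det A_{J_i}|$. On the ray $H_i$ we have $\sum_jf_j^+\ge(r/2)\ell$. It follows that
\begin{equation}\label{eq:control}
|\det A_{J_i}|\le\frac{2}{r\kappa}\,\omega^+(H_i)\qquad\text{for every fast step }i .
\end{equation}

Now fix $g$ such that $\cG$ holds and (ii) fails. Call a basis $J$ \emph{controlled} if $J\in S$, or if $J\subset H$ and $|\det A_J|\le2\omega^+(H)/(r\kappa)$ for some $H\in S^+$. This notion does not depend on $c$. Each $H$ contains at most $r$ bases, so
\[
\sum_{J\text{ controlled}}|\det A_J|\le\mu_S+\frac2\kappa R\,\omega(S)\le\frac{3R^2}{\kappa}\,\mu_S .
\]
For a fixed basis $J$, consider the vectors $c=A_J^\top\lambda_J$ whose path passes through $J$ and for which at least two coordinates of $\lambda_J$ are smaller than $\eta$. By \eqref{eq:dualbound}, their $\mu$-measure is at most
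\[
|\det A_J|\binom p2\eta^2(1-2R^{-2})^{-p}\le R^2\eta^2|\det A_J| .
\]
Hence, except with probability $3R^4\eta^2/\kappa=3/R$ over $c$,
\begin{equation}\label{eq:two}
\lambda^i\text{ has at least $p-1$ coordinates}\ge\eta\text{ whenever $J_i$ is controlled.}
\end{equation}

We claim that \eqref{eq:slow} and \eqref{eq:two} imply $q<R^{39}$. Suppose not, and consider only the first $R^{39}$ steps. Their rays $H_i$ belong to $S^+$. By \eqref{eq:control}, every basis reached by a fast step is controlled, and so is $J_0$. By \eqref{eq:slow} and \eqref{eq:two}, every $\lambda^i$ in this range therefore has $p-1$ coordinates that are at least $\eta/2$. At most $r$ bases contain $p-1$ given indices. So one of these coordinates drops to zero within the next $r$ steps, and any $r$ consecutive steps have total length at least $\eta/2$. The total length is then at least $R^{38}\eta/2=R^{25}/2$. But it is at most $4R^{24}+\eta/2$. This contradiction proves the claim.

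\medskip
{\it Step 4. The path inside $F_{t_1}$.} Pass to slack coordinates, and put
\[
\Sigma_g=\{\one+t_1g-Ax\mid x\in F_{t_1}\}.
\]
If $\|g\|_\infty\le R+1$, this is a nonempty polytope in $[0,2r]^r$, and it is almost surely simple. Maximizing $c(\rho)$ on $F_{t_1}$ means minimizing $\lambda^0+\rho(\xi-\lambda^0)$ on $\Sigma_g$. Almost surely the optimal faces for $0\le\rho\le1$ form an edge path. Let $q'$ be its number of edges.

Say that a set $W$ of $p-1$ independent rows is \emph{met} if some $c(\rho)$ with $\rho\in[t_0,1]$ is a strictly positive combination of these rows. This does not depend on $g$. Let $\Sigma_g^W=\{s\in\Sigma_g\mid s_W=0\}$, and let $L_W(g)$ be the length of this possibly empty segment. For admissible $(c,\xi)$, the edges of the path are the nonempty sets $\Sigma_g^W$ with $W$ met. Apply Lemma \ref{lem:length} with $\Omega=\RR^r$, $\gamma=\xi-\lambda^0$, and $2R^2$ in place of $\kappa$. For fixed $c$ and $\|g\|_\infty\le R+1$, it gives
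\begin{equation}\label{eq:primal}
\EE_\xi\Big[1_{\{(c,\xi)\text{ admissible}\}}\sum_{W\text{ met}}L_W(g)\Big]\le16R^6 .
\end{equation}

Fix $W$, and suppose that $\cG$ holds and $\Sigma_g^W\ne\emptyset$. Add $R^{-5}$ to every $g_j$ with $j\notin W$. The new segment has a point whose coordinates outside $W$ are at least $R^{-8}$, so its length is at least $R^{-8}$. By (H3), this translation changes the logarithm of the density of $g$ by at most $r(R+2)R^{-3}\le\ln2$. Consequently,
\[
\PP_g\big(\cG,\ \Sigma_g^W\ne\emptyset\big)\le2R^8\,\EE_g\big[1_{\{\|g\|_\infty\le R+1\}}L_W(g)\big].
\]
Sum over the sets $W$ that are met and use \eqref{eq:primal}. The expectation of $q'$ on the event ``$\cG$ holds and $(c,\xi)$ is admissible'' is then at most $32R^{14}$. So this event occurs together with $q'>R^{17}$ with probability at most $32R^{-3}$. For $g$ outside a set of probability $R^{-2}$, the corresponding conditional probability given $g$ is at most $1/10$.

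\medskip
{\it Step 5. Conclusion.} Discard the complement of $\cG$ and the exceptional sets of Steps 3 and 4 for both $S_1$ and $S_2$. Their total probability is at most $5R^{-2}\le1/R$. Fix a remaining $g$ for which (ii) fails. Draw objectives $c_1,c_2$ for $S_1,S_2$, with the same $\xi$. For each of the two sets, the bounds $q<R^{39}$ and $q'\le R^{17}$ hold except with probability $6/R+1/5<1/2$. So they hold for both sets for some choice of $(c_1,c_2,\xi)$.

For this choice, the two paths in $F_{t_1}$ end at the same vertex, namely the maximizer of $A^\top\xi$. Each of their edges lies in a three-dimensional face of $F^+$, which has at most $r+1$ rays. Consecutive such faces share a two-dimensional face. The last ray reached in Step 3 belongs to the two-dimensional face through the first vertex of the path in Step 4. Hence the distance between $S_1$ and $S_2$ is at most $2R^{39}+2R^{17}(R+1)+1\le R^{40}$, and (i) holds.
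\end{proof}

\subsection{The diameter bounds}

\begin{theorem}\label{thm:cone}
There is an absolute constant $c_0$ with the following property. Let $z_1,\dots,z_n\in\RR^d$ be $\sigma$-perturbed, with $n\ge d$, and let $N\ge n/\sigma$ be an integer. With probability at least $1-1/(2N)$, the cone \eqref{eq:cone} has diameter at most $N^{c_0}$.
\end{theorem}

\begin{proof}
If $d<20$, there are at most $n^{19}$ rays. So let $d\ge20$, use the notation of Subsection 2.1, and put $R=B^{1000}$. Fix two sets $I_1,I_2$ of $d-1$ indices and a set $\cK\subset I_1\cap I_2$ of size $\nu$. There are at most $n^{3d}$ such triples. Relabel so that $\cK=\{1,\dots,\nu\}$.

\medskip
{\it Step 1. The rounds.} For $0\le k\le\nu$, put
\[
V_k=\{v\mid z_i(v)=0,\ k<i\le\nu\},\qquad C_k=C\cap V_k,\qquad U_k=\{1,\dots,n\}\setminus\{k+1,\dots,\nu\}.
\]
Let $w_0$ be the point of least norm in $\{v\in V_0\mid z_j(v)\ge1,\ j\in U_0\}$. The construction below is made only if this set is nonempty and $I_1,I_2$ are rays of $C_0$. Let $y_k$ be the point of least norm in $V_k$ with $z_i(y_k)=1$ for $i\le k$. Put
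\[
\widehat w_k=B^4w_0+y_k,\qquad f_j^k=\frac{z_j|_{V_k}}{z_j(\widehat w_k)}\quad(j\in U_k).
\]
Let $\omega_k$ be the weight on the rays of $C_k$ defined by the functionals $f_j^k$. For $a=1,2$, let $S_{a,0}=\{I_a\}$, and let $S_{a,k}$ be the set of rays of $C_k$ within distance $R^{40}$ of $S_{a,k-1}$ in $C_k$.

Let $e_k$ be the unit vector of $V_k$ orthogonal to $V_{k-1}$ with $z_k(e_k)>0$. In round $k$, we regard $C_{k-1}\subset C_k$ as the pair $F\subset F^+$ of Subsection 2.2, with
\[
V=V_{k-1},\qquad f_j=f_j^{k-1},\qquad g_j=\frac{z_j(e_k)}{z_j(\widehat w_{k-1})}\quad(j\in U_{k-1}),\qquad S_a=S_{a,k-1}.
\]
Call the round \emph{regular} if the construction is made, $1\le z_j(\widehat w_{k-1})\le B^{20}$ for all $j\in U_{k-1}$, and (H2) holds. Say that the round \emph{fails} if it is regular and neither (i) nor (ii) of Proposition \ref{prop:column} holds.

\medskip
{\it Step 2. Few rounds fail.} Condition on $z_k,\dots,z_\nu$ and on the restrictions to $V_{k-1}$ of the $z_j$, $j\in U_{k-1}$. This determines $e_k$, the subspaces $V_0,\dots,V_{k-1}$, the sets $S_{a,k-1}$, the regularity of round $k$, and the outcomes of all earlier rounds. Since $e_k\perp V_{k-1}$, the numbers $z_j(e_k)$, $j\in U_{k-1}$, are still independent Gaussians with standard deviation $\sigma$ and means in $[-1,1]$. So (H1)--(H3) hold conditionally in a regular round. By Proposition \ref{prop:column}, round $k$ fails with conditional probability at most $1/R$.

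It follows by induction that any $s$ prescribed rounds all fail with probability at most $R^{-s}$. Thus, except with probability
\[
n^{3d}\,2^dR^{-d/10}\le N^{-2},
\]
fewer than $d/10$ rounds fail for every triple. Assume from now on that this holds, together with (a)--(e) of Lemma \ref{lem:typical}. The excluded probability is at most $6N^{-2}\le1/(2N)$.

\medskip
{\it Step 3. Few rounds increase the weights.} Consider a triple given by two consecutive rays in Proposition \ref{prop:chain}. Then $|w_0|\le B^{14}$, and $|y_k|\le B$ by (c). We have $z_i(\widehat w_k)=1$ for $i\le k$. For $j\in U_0$, the number $z_j(\widehat w_k)$ differs from $B^4z_j(w_0)$ by a factor in $[1-B^{-2},1+B^{-2}]$. In particular, all these numbers lie in $[1,B^{20}]$.

Up to sign, the determinant on $V_k$ of a family $z_J$ equals $\det(z_J,z_{k+1},\dots,z_\nu)$ divided by the volume spanned by $z_{k+1},\dots,z_\nu$. By (a) and (d), all maximal determinants of the $f_j^k$ therefore have absolute values in $[B^{-22d},B^d]$. So every round is regular, and
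\begin{equation}\label{eq:range}
\omega_0(S_{a,0})\ge B^{-22d},\qquad\omega_\nu(S_{a,\nu})\le n^dB^d\le B^{2d}.
\end{equation}

Replacing $\widehat w_{k-1}$ by $\widehat w_k$ in the normalization of the rows in $U_{k-1}$ changes each determinant by a factor between $1/2$ and $2$. Hence $\omega_k\ge\omega^+/2$ on the rays of $C_k$ outside $C_{k-1}$. On a ray of $C_{k-1}$, row $k$ is tight, and expansion along this row gives $\omega_k\ge z_k(e_k)\,\omega_{k-1}/2$. Also $1=z_k(y_k)\le Bz_k(e_k)$. Therefore the ratio $\omega_k(S_{a,k})/\omega_{k-1}(S_{a,k-1})$ is always at least $1/(2B)$. It is at least $R/2$ if the inequality in (ii) holds for $S_a$.

If the latter happens in $G$ rounds, then \eqref{eq:range} yields
\[
R^G\le B^{24d}(2B)^{\nu}\le B^{25d},
\]
so $G\le d/40$. Thus (ii) holds in at most $d/20$ rounds. There are $\nu\ge d/5$ rounds, and fewer than $d/10$ of them fail. Hence (i) holds in some round, and the distance between $I_1$ and $I_2$ is at most $2\nu R^{40}\le R^{41}$. By Proposition \ref{prop:chain}, the diameter of $C$ is at most $B^8R^{41}$, which is a fixed power of $N$.
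\end{proof}

We turn to polyhedra. Let $n>d$, let $(a_1,b_1),\dots,(a_n,b_n)\in\RR^{d+1}$ be $\sigma$-perturbed, and put
\begin{equation}\label{eq:P}
P=\{x\in\RR^d\mid\langle a_i,x\rangle\le b_i,\ i=1,\dots,n\}.
\end{equation}
(For $n\le d$ there is at most one vertex.) For a set $I$ of indices, let $P_I$ be the face of $P$ on which the inequalities in $I$ are tight.

\begin{theorem}\label{thm:poly}
There is an absolute constant $c_1$ such that, for every integer $N\ge n/\sigma$, the polyhedron $P$ has diameter at most $N^{c_1}$ with probability at least $1-1/N$. The same is true of $P_I$ for each fixed set $I$.
\end{theorem}

\begin{proof}
Since $P=P_\emptyset$, we treat $P_I$. We may assume that $|I|<d$. Condition on the rows in $I$, and consider the cones
\[
C=\{(x,x_0)\mid\langle a_i,x\rangle\le b_ix_0\ \ \forall i,\text{ with equality for }i\in I\},\qquad
C^0=C\cap\{x_0=0\}.
\]
Each is defined by $n-|I|$ functionals that are $\sigma$-perturbed on a fixed subspace, of dimension $d+1-|I|$ and $d-|I|$ respectively. By Theorem \ref{thm:cone}, both have diameter at most $N^{c_0}$ with probability at least $1-1/N$.

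Almost surely no ray of $C$ has $x_0=0$. Call a ray positive or negative according to the sign of $x_0$. The graph of $P_I$ is the subgraph induced by the positive rays. The rays of $C^0$ correspond to the adjacent pairs consisting of a positive and a negative ray. Two adjacent rays of $C^0$ lie in a common three-dimensional face of $C$. The positive rays of that face form a path with fewer than $n$ edges, which joins the positive members of the two pairs.

Now join two positive rays by a shortest path in $C$. If the path contains negative rays, take the rays of $C^0$ given by its first and last changes of sign. Join them in $C^0$, and use the preceding observation to replace the part between these two changes. The result is a path of positive rays with at most $(n+1)N^{c_0}$ edges.
\end{proof}

Taking $N=\lceil n/(\sigma\delta)\rceil$ gives the bound stated in the abstract. Much of the literature on perturbed polyhedra uses unperturbed right-hand sides equal to $1$. That model is covered as well.

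\begin{corollary}\label{cor:unit}
There is an absolute constant $c_2$ with the following property. Let $a_1,\dots,a_n\in\RR^d$ be $\sigma$-perturbed, with $n>d$, and let $N\ge n/\sigma$ be an integer. With probability at least $1-1/N$, the polyhedron $\{x\mid\langle a_i,x\rangle\le1\ \forall i\}$ has diameter at most $N^{c_2}$.
\end{corollary}

\begin{proof}
We may assume that $N\ge20$, since otherwise there are at most $2^{20}$ vertices. Let $\beta_1,\dots,\beta_n$ be Gaussians with mean $1$ and standard deviation $N^{-5}$, independent of each other and of the $a_i$. Except with probability $N^{-3}$, all $|\beta_i-1|\le N^{-4}$. The polyhedron is then given by $\langle\beta_ia_i,x\rangle\le\beta_i$. For fixed such $\beta_i$, the Kullback--Leibler divergence of the law of $(\beta_ia_i)_i$ from that of $(a_i)_i$ is
\[
\sum_{i=1}^n\Big(\frac d2(\beta_i^2-1-2\ln\beta_i)+\frac{(\beta_i-1)^2|\EE a_i|^2}{2\sigma^2}\Big)\le2N^{-5}.
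\]
By Pinsker's inequality, at a total cost of $N^{-2}$ in probability it suffices to treat the system $\langle a_i,x\rangle\le\beta_i$.

Write $(a_i,\beta_i)$ as the sum of two independent Gaussian vectors, the second centered with covariance $N^{-10}\mathrm{Id}$. Except with probability $2N^{-2}$, all the first summands have norm at most $N^2$. Condition on them and divide the inequalities by $N^2$. The rows are now $N^{-7}$-perturbed, and Theorem \ref{thm:poly} applies with $N^8$ in place of $N$.
\end{proof}

\section{Efficient Solutions}

Let $X$ be a locally convex Hausdorff topological vector space and $L\subset X$ a closed affine subspace. Let $\pi:X\to\RR^d$ be a continuous linear map with $\pi(L)=\RR^d$. For a polyhedron $P\subset\RR^d$, the set
\begin{equation}\label{eq:D}
D=\{x\in L\mid\pi x\in P\}
\end{equation}
is a generalized polyhedral convex set. Every such set has this form: take as the components of $\pi$ a maximal family of constraint functionals that is linearly independent on $L-L$.

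The faces of $D$ are the inverse images in $L$ of the faces of $P$. By the \emph{vertices} and \emph{edges} of $D$ we mean the inverse images of the vertices and bounded edges of $P$. Codimensions of faces are measured in $L$.

As in \cite{Luan}, consider the problem
\[
{\rm(VLP)}\qquad{\rm min}_K\{Mx\mid x\in D\}.
\]
Here $M$ is a continuous linear map from $X$ to a locally convex Hausdorff space $Y$, and $K\subset Y$ is a polyhedral convex cone that is not a linear subspace. A point $u\in D$ is \emph{efficient} if no $x\in D$ satisfies $Mu-Mx\in K\setminus(-K)$. Let $E$ be the set of efficient points, and call a face efficient if it is contained in $E$. Luan \cite[Theorems 3.1 and 3.3]{Luan} proved that $E$ is connected by line segments and that
\begin{equation}\label{eq:scalar}
E=\bigcup_{y^*\in{\rm ri}K^*}{\rm argmin}\{\langle y^*,Mx\rangle\mid x\in D\},
\end{equation}
where $K^*$ is the positive dual cone. In particular, $E$ is a union of faces.

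In the next theorem, the criteria and the ordering cone may be chosen after the noise is known.

\begin{theorem}\label{thm:eff}
There is an absolute constant $c_3$ with the following property. Let $D$ be given by \eqref{eq:D}, with $P$ the perturbed polyhedron \eqref{eq:P}, and let $k\ge0$ and $N\ge n/\sigma$ be integers. With probability at least $1-1/N$, the following holds for all $Y$, $M$ and $K$. If every maximal efficient face of {\rm(VLP)} has codimension at most $k$, then any two efficient vertices are joined by a path of at most $N^{c_3(k+1)}$ efficient edges.
\end{theorem}

\begin{proof}
There are at most $N^{2k}$ sets $I$ of at most $k$ indices. Apply Theorem \ref{thm:poly} to each of them with $N^{2k+1}$ in place of $N$. With probability at least $1-1/N$, all these faces $P_I$ have diameter at most $N^{c_1(2k+1)}$. Almost surely they include every face of codimension at most $k$, and every nonempty face of $P$ has a vertex.

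The set $E$ is connected and is the union of the maximal efficient faces, which are closed and finite in number. So any two of these faces are the ends of a sequence of distinct maximal efficient faces in which consecutive members intersect. The sequence has at most $N^{2k}$ members, and each intersection contains a vertex. Joining these vertices inside the faces of the sequence gives a path of at most $N^{2k+c_1(2k+1)}$ efficient edges.
\end{proof}

\begin{corollary}\label{cor:disposal}
In the setting of Theorem \ref{thm:eff}, with probability at least $1-1/N$, the following holds for all $Y$, $M$ and $K$. Suppose that for each $i$ there is $y_i^*\in{\rm ri}K^*$ such that $\langle a_i,\pi x\rangle+\langle y_i^*,Mx\rangle$ is constant on $L$. Then any two efficient vertices are joined by a path of at most $N^{2c_3}$ efficient edges.
\end{corollary}

\begin{proof}
By \eqref{eq:scalar}, every facet of $D$ is efficient. So Theorem \ref{thm:eff} applies with $k=1$.
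\end{proof}

\begin{example}\label{ex:pareto}
Let $X=Y=L=\RR^d$, let $M$ and $\pi$ be the identity, and let $K=\RR^d_+$. The hypothesis of Corollary \ref{cor:disposal} says that $D=\{y\mid Ay\ge b\}$ for a matrix $A$ with positive entries. This is a polyhedral outcome set with free disposal and $d$ criteria. The exponent in the bound does not depend on $d$.
\end{example}

\begin{remark}\label{rem:hirsch}
Without the perturbation, a polynomial bound in Example \ref{ex:pareto} would imply the polynomial Hirsch conjecture. Indeed, let $u,v$ be distinct vertices of a $d$-polytope at distance $\Delta$. Take a hyperplane that strictly separates $v$ from the other vertices, and send it to infinity by a projective map. The part containing $u$ becomes a polyhedron with no more facets and with a $d$-dimensional recession cone. Its graph is the original graph with $v$ deleted, so its diameter is at least $\Delta-1$. After a linear change of coordinates, the recession cone contains $\RR^d_+\setminus\{0\}$ in its interior. The polyhedron then has the form of Example \ref{ex:pareto}.
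\end{remark}

The codimension hypothesis in Theorem \ref{thm:eff} is used because the paths of Section 2 may move anywhere in a face. We leave the following question open: \emph{for arbitrary fixed $M$ and $K$, does the graph of efficient edges have, with high probability, a diameter bounded by a polynomial in $n/\sigma$ whose degree is independent of the number of criteria?}

\end{document}
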